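# Exact Bellman Losses Are as Large as the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many parameters a loss on single transitions needs if its minimizer is to reveal a value function exactly. With $S$ states and $A$ actions, the answer for $Q^*$ is $\Theta(S^2A)$, the size of the transition model. Even the return from one state needs $\Theta(S^2)$ parameters. The lower bounds cover convex losses and regular nonconvex ones, with arbitrary auxiliary parameters and arbitrary decoding. In the proof, we turn an unknown loss into a regularizer and study the resulting feature-matching program, which resembles that of Logistic Q-Learning (Bas-Serrano et al., 2021). The same argument determines the elicitation complexity of several classical statistics. It equals $j$ for the $j$-th central moment, and it is infinite for the mean absolute deviation, marginal expected shortfall and CoVaR, although two estimating equations identify each of them.

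## 1 INTRODUCTION

A regression function can be learned by minimizing one average loss. No comparable loss is known for value functions. The squared temporal-difference error has the wrong minimizer when transitions are random, and its natural correction needs two independent successors of each state (Baird, 1995). Methods that avoid this *double sampling* give up plain loss minimization. They solve fixed-point equations, iterate regressions, add an adversary (Antos et al., 2008; Dai et al., 2018), or average over pairs of transitions (Feng et al., 2019). The logistic Bellman error of Bas-Serrano et al. (2021) is a single convex objective, but its empirical version is biased.

One exact loss does exist: fit the transition model and solve it. This takes $S^2A$ parameters, whereas a Q-function has $SA$. Could a better loss, perhaps with a few auxiliary outputs per state, be exact without being as large as the model?

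We show that it cannot. Every regular loss that is exact for $Q^*$ has at least $A\lfloor (S-1)^2/4\rfloor$ parameters. If only the value of one state is wanted, it still has at least $\lfloor (S-2)^2/4\rfloor$.

Our tool resembles a program of Bas-Serrano et al. (2021). They optimize a regularized linear objective over a distribution and a mirror copy of it, tied together through feature expectations, and obtain a loss by duality. We start from a loss and use its negative Bayes risk as the regularizer in a program with a similar feature-matching constraint. The value of this program splits into two terms. The splitting shows that the directions to which the loss is blind can be kept parallel while the feature expectations vary. The directions to which a value function is blind rotate as the downstream values change. An exact loss therefore cannot be blind to any of them.

**Related Work.** Earlier negative results in reinforcement learning concern particular objectives. The TD update is generally not a gradient (Barnard, 1993), although it is one for reversible chains (Ollivier, 2018). The Bellman error is not learnable from features (Sutton and Barto, 2018, Section 11.6), an obstacle that also shapes batch learning theory (Xie and Jiang, 2021). These results do not exclude other losses with extra parameters.

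The least dimension of an exact loss is known as *elicitation complexity* (Lambert et al., 2008; Frongillo and Kash, 2021). The general lower bounds we know of examine the affine subspaces contained in a level set of the target (Ramaswamy and Agarwal, 2016; Frongillo and Kash, 2021; Finocchiaro et al., 2021). They cannot exceed the number of estimating equations that identify the target. This caps them at $SA$ for $Q^*$, at $S$ for a policy's return, and at two for a central moment.

Fissler and Ziegel (2016) asked whether a statistic that is elicitable given another is jointly elicitable with it. Counterexamples were given by Frongillo and Kash (2021) and, for CoVaR and marginal expected shortfall, by Fissler and Hoga (2024). Those results concern the pair itself and leave room for additional coordinates. We count the coordinates needed. To our knowledge, this gives the first unbounded gap between identification and elicitation.

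One step of our proof adapts a classical fact: a partial Legendre transform linearizes the homogeneous Monge–Ampère equation (see Rubinstein and Zelditch, 2011). We prove the nonsmooth version that we need.

**Notation.** For a signed measure $e$, write $\langle e,f\rangle=\int f\,de$. A *family* is a nonempty convex set $\mathcal U$ of probability distributions that is open in its affine hull, assumed finite-dimensional. Its space of directions is $\mathcal D$, equipped with any Euclidean structure.

## 2 BACKGROUND

Consider Markov decision processes (MDPs) with $S$ states, $A$ actions, rewards in $\{0,1\}$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. An observation is a transition $Z=(x,a,r,x')$. The pair $(x,a)$ has a fixed, known law $\beta$ with smallest entry $\beta_{\min}>0$, and the MDP generates $(r,x')$. The law $\mu$ of $Z$ determines all value functions.

**Exact losses.** More generally, let $\Gamma(\mu)$ be a target defined on a class of distributions. An $m$-dimensional loss is a function $\ell(\theta,z)$ with $\theta\in\Theta\subseteq\mathbb R^m$ and finite risk $\mathcal R(\theta,\mu)=\mathbb E_\mu\ell(\theta,Z)$.

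The loss is *exact* for $\Gamma$ if the risk always attains its minimum and there is a *link* $\psi$ such that
$$\theta\in\arg\min_\Theta\mathcal R(\cdot,\mu)\quad\Longrightarrow\quad\psi(\theta)=\Gamma(\mu)$$
for every $\mu$ in the class. The link is arbitrary.

Some restriction on the loss is necessary, since one real number can encode any finite vector.

**Assumption 1 (Regularity).** At least one of the following holds.

- **(C)** $\Theta$ is closed and convex, and $\ell(\cdot,z)$ is convex on $\mathbb R^m$ with finite risk there.
- **(I)** Whenever $\theta$ is a minimizer for some distribution, there is an integrable $\mathbb R^m$-valued function $v_\theta$ such that $\theta$ minimizes $\mathcal R(\cdot,\mu)$ if and only if $\mathbb E_\mu v_\theta(Z)=0$.
- **(U)** The risk is continuous in $\theta$, and its minimizer is unique and continuous in $\mu$ on each family.

Condition (I) is the identifiability condition of Frongillo and Kash (2021). Neither (I) nor (U) requires convexity. We write $\operatorname{elic}(\Gamma)$ for the least dimension of a regular exact loss. Our exact upper bounds use the loss $\|\theta\|^2-2\langle\theta,f(z)\rangle$. Its minimizer is $\mathbb E_\mu f$, and it satisfies all three conditions.

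**From a loss to a regularizer.** Every exact loss defines a finite convex function
$$F(\mu)=-\min_{\theta\in\Theta}\mathcal R(\theta,\mu),$$
its generalized negative entropy (Grünwald and Dawid, 2004). A minimizer $\theta$ at $\mu$ gives an affine function $-\mathcal R(\theta,\cdot)$ that supports $F$ at $\mu$.

**Our contribution.** Level-set arguments study the flat pieces of $F$ one at a time. We show that convexity also constrains how neighboring pieces are aligned, and we turn this constraint into tight lower bounds.

## 3 THE MIRROR PROGRAM

Fix a family $\mathcal U$ and a loss that is exact for $\Gamma$ on it. Define the *flat directions* at $\mu$ by
$$L(\mu)=\{e\in\mathcal D:\ s\mapsto F(\mu+se)\text{ is affine near }s=0\}.$$

**Proposition 1.** *For every $\mu\in\mathcal U$, the set $L(\mu)$ is a linear subspace. On a neighborhood of $\mu$ in $\mu+L(\mu)$, the function $F$ is affine and $\Gamma$ is constant. Under Assumption 1, $L(\mu)$ has codimension at most $m$.*

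For (C) and (I), this is the known level-set argument. Appendix A.1 proves all three cases.

Now choose features $\varphi(z)\in\mathbb R^n$ and write $\Phi\mu=\mathbb E_\mu\varphi$. After removing redundant features, $\Phi$ maps $\mathcal D$ onto $\mathbb R^n$. Let $N\subseteq\mathcal D$ be its kernel, and set
$$k=\min_{\mu\in\mathcal U}\dim\bigl(L(\mu)\cap N\bigr).\tag{1}$$
Pick $\mu_0$ attaining this minimum. Put $T=L(\mu_0)\cap N$ and choose $Y$ with $N=Y\oplus T$. Use affine coordinates $\mu=(q,y,t)$, where $q=\Phi\mu$, $y\in Y$, $t\in T$ and $\mu_0=(q_0,0,0)$.

Given $\mu$, we optimize over a mirror copy $d=(q,y',t)$ that shares its coordinates $q$ and $t$. The objective is a linear reward $\xi\in Y$ regularized by $F$:
$$\mathcal G(\xi,q,t)=\max_{y'\in B}\ \langle\xi,y'\rangle-F(q,y',t).\tag{2}$$
Here $B$ is a small closed ball around zero in $Y$. The value $\mathcal G$ is convex in $\xi$ and jointly concave in $(q,t)$.

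**Proposition 2.** *There are open balls $\Xi\subseteq Y$, $O\ni q_0$ and $T_0\ni0$ on whose product*
$$\mathcal G(\xi,q,t)=a(\xi,q)+\langle b(\xi),t\rangle\tag{3}$$
*for some functions $a$ and $b$. Moreover, there is a single $k$-dimensional subspace $L'\subseteq N$ such that, for every $q\in O$, some $\mu_q\in\mathcal U$ satisfies*
$$\Phi\mu_q=q\qquad\text{and}\qquad L'\subseteq L(\mu_q).$$

The proof is in Appendix A.2 and uses only the convexity of $F$. The important point in (3) is that $b$ does not depend on $q$. Differentiating in $\xi$ then gives flat pieces whose direction does not depend on $q$ either.

## 4 ANALYSIS

**Two-step statistics.** Many statistics are computed by estimating a mean and substituting it into a second expectation:
$$G(\mu)=\mathbb E_\mu\, g(\Phi\mu,Z).$$
Here $g$ may be vector-valued, and each $g(q,\cdot)$ is integrable on $\mathcal U$. For a nonempty open set $O\subseteq\Phi(\mathcal U)$, let
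$$N_O=\{e\in N:\ \langle e,g(q,\cdot)\rangle=0\text{ for all }q\in O\},\qquad \rho=\min_O\,(\dim N-\dim N_O).$$
Thus $\rho$ counts the independent expectations, beyond $\Phi\mu$, that the second step sweeps out as $q$ varies.

**Theorem 1.** *Suppose $G$ is constant on every segment of $\mathcal U$ on which both $\Gamma$ and $\Phi$ are constant.*

1. *We have $\operatorname{elic}(\Gamma)\ge\rho$.*
2. *If $\Phi$ is constant on every segment on which $\Gamma$ is constant, then $\operatorname{elic}(\Gamma)\ge n+\rho$.*
3. *If $N_O$ does not depend on $O$, then the pair $(\Phi,G)$ has elicitation complexity exactly $n+\rho$ on $\mathcal U$.*

The proof is in Appendix A.3. The condition in the third part holds whenever $q\mapsto\langle e,g(q,\cdot)\rangle$ is analytic for every $e\in N$.

A two-step estimator evaluates its second expectation only at the true $q$. The theorem says that a single loss must pay for all nearby $q$ as well. For the variance, $g(q,z)=(z-q)^2$ contributes only $z^2$ beyond the mean, so we recover the familiar complexity of two.

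**Value functions.** In a Bellman backup, the downstream values play the role of $q$. Varying them sweeps out an entire row of the transition matrix. This gives our main result.

**Theorem 2.** *Let $S\ge4$, and fix $\gamma$, $\beta$ and a state $x_0$. On the class of all MDPs with $S$ states and $A$ actions,*
$$A\Bigl\lfloor\frac{(S-1)^2}{4}\Bigr\rfloor\le\operatorname{elic}(Q^*)\le S^2A.$$
*The same bounds hold for $Q^\pi$, for any fixed stationary policy $\pi$. Furthermore,*
$$\Bigl\lfloor\frac{(S-2)^2}{4}\Bigr\rfloor\le\operatorname{elic}\bigl(V^\pi(x_0)\bigr)\le S^2,$$
*and this lower bound also holds for $V^*(x_0)$.*

The proof is in Appendix A.4. In particular, adding $o(S)$ auxiliary parameters per state-action pair cannot make a regular loss exact for $Q^*$. The hard MDPs are absorbed within two steps, so the obstruction is unrelated to long horizons.

**Allowing bias.** Once some bias is allowed, the dimension can be linear in $S$. We show this using several copies of an exponential Bellman loss of the Q-REPS type, with rapidly decreasing weights that imitate fitted value iteration. Set $Q_0=0$ and
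$$\delta_j=r+\gamma\max_{a'}Q_{j-1}(x',a')-Q_j(x,a).$$
Define
$$\ell(Q_1,\dots,Q_K;Z)=\sum_{j=1}^K\kappa^j\Bigl(\frac{e^{\eta\delta_j}}{\eta}+Q_j(x,a)\Bigr).\tag{4}$$

**Theorem 3.** *Let $\varepsilon\in(0,1]$, and choose*
$$K=\lceil H\log(2H/\varepsilon)\rceil,\qquad \eta=\varepsilon/H^3,\qquad \kappa=\eta\beta_{\min}\varepsilon/(4H).$$
*The loss (4) is convex in its $SAK$ parameters. For every MDP its risk attains a minimum, and every minimizer satisfies $\|Q_K-Q^*\|_\infty\le\varepsilon$.*

This loss becomes badly conditioned as $\varepsilon\to0$. Theorem 2 implies that some such deterioration is unavoidable.

**Corollary 1.** *Fix $m<\lfloor(S-2)^2/4\rfloor$, a compact convex set $\Theta\subset\mathbb R^m$, a constant $C$, and a nondecreasing function $\omega\ge0$ with $\omega(s)\to0$ as $s\downarrow0$. There is $\varepsilon>0$ such that no convex $C$-Lipschitz loss on $\mathbb R^m$ and no link $\psi$ satisfy*
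$$|\psi(\theta)-V^*(x_0)|\le\varepsilon+\omega\Bigl(\mathcal R(\theta,\mu)-\min_\Theta\mathcal R(\cdot,\mu)\Bigr)$$
*for all $\theta\in\Theta$ and all MDPs.*

Both results are proved in Appendix A.5.

## 5 APPLICATIONS BEYOND MDPS

Theorem 1 also determines the complexity of several standard statistics. For a pair $(X,W)$ and a level $\alpha\in(0,1)$, let $v$ be the $\alpha$-quantile of $X$. The *marginal expected shortfall* is the mean of $W$ given $X\ge v$. *CoVaR* is a quantile of the same conditional law, at a fixed level in $(0,1)$.

**Theorem 4.**

1. *On distributions on $\mathbb R$ with a finite $j$-th moment, the central moment $\mathbb E(Z-\mathbb EZ)^j$ has elicitation complexity exactly $j$, for every $j\ge2$. On nondegenerate distributions with a finite fourth moment, kurtosis has complexity exactly four.*
2. *On distributions with positive continuous densities on $[0,1]$, the mean absolute deviation $\mathbb E|Z-\mathbb EZ|$ and the semivariance $\mathbb E(\mathbb EZ-Z)_+^2$ have infinite elicitation complexity.*
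3. *On distributions with positive continuous densities on $[0,1]^2$, marginal expected shortfall and CoVaR have infinite elicitation complexity.*

The proof is in Appendix A.6. Apart from kurtosis, each of these statistics is identified by two estimating equations. The third part strengthens the non-elicitability result of Fissler and Hoga (2024): no finite list of additional forecasts yields a regular exact score.

## 6 CONCLUSION

A value function solves a small system of estimating equations, yet every regular loss on single transitions that recovers it exactly is about as large as the model. A smaller method must accept bias or use something beyond one minimization over single transitions, such as iteration, an adversary or several samples.

**Limitations of our theory.** The upper and lower bounds in Theorem 2 differ by a factor of about four. They concern exact recovery, and Corollary 1 gives only a qualitative trade-off between bias and conditioning. The weights in Theorem 3 are too extreme for practical use.

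**Recovering only a policy.** Our targets are values. A greedy policy is a discrete target, and Theorem 2 does not bound the dimension needed to recover it. We leave that question open.

## A Omitted proofs

Since $F$ is finite and convex on the relatively open set $\mathcal U$, it is continuous there.

### A.1 The proof of Proposition 1

Fix $\mu$ and a minimizer $\theta$ at $\mu$. The excess risk
$$E(\mu')=F(\mu')+\mathcal R(\theta,\mu')$$
is convex, nonnegative and zero at $\mu$. It differs from $F$ by an affine function.

A nonnegative affine function that vanishes at an interior point of a segment vanishes on the whole segment. Hence $e\in L(\mu)$ exactly when $E$ vanishes on a segment centered at $\mu$ in direction $e$. The zero set of $E$ is convex. It follows that $L(\mu)$ is a subspace and that $E$ vanishes near $\mu$ in $\mu+L(\mu)$. On this neighborhood $F$ is affine and $\theta$ remains a minimizer, so $\Gamma=\psi(\theta)$.

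The next lemma is needed for case (U) and again for Proposition 2.

**Lemma 1.** *Let $Y\ne\{0\}$ be a subspace with $Y\cap L(\mu)=\{0\}$. Let $B\subset Y$ be a closed ball centered at zero with $\mu+B\subset\mathcal U$. There is $\xi_0\in Y$ such that*
$$\max_{y\in\partial B}\bigl\{\langle\xi_0,y\rangle-F(\mu+y)\bigr\}<-F(\mu).$$

*Proof.* The convex hull $\mathcal K$ of $\{(y,F(\mu+y)):y\in\partial B\}$ is compact. We claim that it misses the ray $\{0\}\times(-\infty,F(\mu)]$.

Otherwise, there are points $y_i\in\partial B$ and positive weights $\lambda_i$ summing to one such that
$$\sum_i\lambda_iy_i=0,\qquad \sum_i\lambda_iF(\mu+y_i)\le F(\mu).$$
Then $\sum_i\lambda_iE(\mu+y_i)\le0$, so $E(\mu+\cdot)$ vanishes on the convex hull of the $y_i$. This hull contains both $y_1$ and $-\lambda_1y_1/(1-\lambda_1)$. Thus $y_1\in L(\mu)$, a contradiction.

Strict separation gives $(\zeta,c)$ with
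$$\langle\zeta,y\rangle+cF(\mu+y)>cs\qquad\text{for all }y\in\partial B\text{ and }s\le F(\mu).$$
Letting $s\to-\infty$ shows that $c\ge0$. If $c=0$, then $\langle\zeta,y\rangle>0$ on the entire sphere, which is impossible. Take $\xi_0=-\zeta/c$. ∎

We now bound the codimension of $L(\mu)$.

*Case (C).* Write $\mu=\sum_i\lambda_i\mu_i$ as an interior point of a full-dimensional simplex in $\mathcal U$. By optimality and the subdifferential sum rule, there are $v_i\in\partial_\theta\mathcal R(\theta,\mu_i)$ such that $-\sum_i\lambda_iv_i$ lies in the normal cone of $\Theta$ at $\theta$. The same $\theta$ is optimal for every mixture $\lambda'$ satisfying $\sum_i\lambda_i'v_i=\sum_i\lambda_iv_i$. These are at most $m$ linear conditions.

*Case (I).* The parameter $\theta$ stays optimal in every direction $e$ with $\langle e,v_\theta\rangle=0$. Again there are at most $m$ conditions.

*Case (U).* Let $\theta^*(\cdot)$ be the minimizer. The linear part of $-\mathcal R(\theta^*(\mu'),\cdot)$ is a subgradient of $F$ at $\mu'$ that depends continuously on $\mu'$. Hence $F$ is differentiable, and $\theta^*(\mu')$ determines its gradient.

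Let $Y$ be a complement of $L(\mu)$ in $\mathcal D$. There is nothing to prove if $Y=\{0\}$. Otherwise, Lemma 1 shows that for all $\xi$ near $\xi_0$, the maximizers of $\langle\xi,y\rangle-F(\mu+y)$ over $B$ are interior.

The function $F$ is affine between any two of these maximizers. The optimal parameter at their midpoint is therefore optimal at both ends. By uniqueness, all maximizers share one parameter $\theta(\xi)$.

The map $\xi\mapsto\theta(\xi)$ is continuous, because limits of maximizers are maximizers and $\theta^*$ is continuous. It is injective, because $\xi$ is the $Y$-component of $\nabla F$ at a maximizer. Invariance of domain gives $\dim Y\le m$. ∎

### A.2 The proof of Proposition 2

We have $Y\cap L(\mu_0)=\{0\}$. By Lemma 1 and continuity, we can choose $B$, $\Xi$, $O$ and $T_0$ so that $O\times B\times T_0\subset\mathcal U$ and all maximizers in (2) are interior to $B$. Take $T_0$ centered at zero, with radius $r_0$. If $Y=\{0\}$, there is no maximization and the same argument applies.

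**Step 1: $\mathcal G$ is affine in $t$.** Fix $(\xi,q,t)$. The set of maximizers is compact and convex. Choose an extreme point $y$ of it and put $d=(q,y,t)$.

We claim that $L(d)\cap Y=\{0\}$. A nonzero direction in this intersection would make the objective affine on a segment of $B$ centered at $y$. Since $y$ is a maximizer, the objective would be constant on that segment, contradicting extremality.

By (1), $\dim(L(d)\cap N)\ge k=\dim T$. Projection along $Y$ therefore maps $L(d)\cap N$ bijectively onto $T$. So for some linear map $M$,
$$L(d)\cap N=\{(0,Ms,s):s\in T\}.$$
For small $s$,
$$\mathcal G(\xi,q,t+s)\ge\langle\xi,y+Ms\rangle-F(q,y+Ms,t+s).$$
The right side is affine in $s$ by Proposition 1, and equality holds at $s=0$. The difference is a nonnegative concave function that vanishes at an interior point, so it vanishes nearby.

Thus $\mathcal G(\xi,q,\cdot)$ is locally affine everywhere on the ball $T_0$, and
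$$\mathcal G(\xi,q,t)=a(\xi,q)+\langle b(\xi,q),t\rangle.$$

**Step 2: the slope does not depend on $q$.** Fix $\xi$ and omit it from the notation. Choose a supergradient of the concave function $\mathcal G$ at each point $(q,0)$. It has the form $(\lambda(q),b(q))$. For $q'\in O$ and $t\in T_0$,
$$a(q')+\langle b(q'),t\rangle\le a(q)+\langle\lambda(q),q'-q\rangle+\langle b(q),t\rangle.$$
Take the supremum over $t$, and use $a(q)-a(q')\le\langle\lambda(q'),q-q'\rangle$. This gives
$$r_0\|b(q')-b(q)\|\le\langle\lambda(q)-\lambda(q'),q'-q\rangle.\tag{5}$$
Divide $[q,q']$ into $j$ equal pieces and apply (5) to each. The right sides telescope, so
$$r_0\|b(q')-b(q)\|\le\frac1j\langle\lambda(q)-\lambda(q'),q'-q\rangle.$$
Letting $j\to\infty$ proves (3).

**Step 3: the flat pieces are parallel.** By (3), each coordinate of $b$ is a difference of finite convex functions on $\Xi$. Hence $b$ is differentiable almost everywhere. Fix a point $\xi$ of differentiability and let $J$ be the Jacobian there. Neither depends on $q$.

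For $q\in O$, choose a maximizer $y_q$ at $(\xi,q,0)$. The function $\mathcal G(\cdot,q,t)$ is the convex conjugate of $F(q,\cdot,t)$ restricted to $B$. Its subgradients are therefore exactly the maximizers in (2). Using this at $t=0$, together with (3), we obtain
$$\mathcal G(\xi',q,t)\ge\mathcal G(\xi,q,t)+\langle y_q+J^{\mathsf T}t,\xi'-\xi\rangle-o(\|\xi'-\xi\|).$$
For a convex function, such a first-order lower bound implies the subgradient inequality. So $y_q+J^{\mathsf T}t$ is a maximizer at $(\xi,q,t)$ for every $t\in T_0$. Consequently,
$$F(q,y_q+J^{\mathsf T}t,t)=\langle\xi,y_q+J^{\mathsf T}t\rangle-a(\xi,q)-\langle b(\xi),t\rangle$$
is affine in $t$. The proposition follows with
$$\mu_q=(q,y_q,0),\qquad L'=\{(0,J^{\mathsf T}t,t):t\in T\}.\qquad∎$$

### A.3 The proof of Theorem 1

Take a regular exact loss of dimension $m$, and let $O$, $L'$ and $\mu_q$ be as in Proposition 2. Fix $e\in L'$ and $q\in O$.

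For small $s$, both $\Phi$ and $\Gamma$ are constant along $\mu_q+se$, the latter by Proposition 1. By hypothesis, so is
$$G(\mu_q+se)=G(\mu_q)+s\langle e,g(q,\cdot)\rangle.$$
Hence $L'\subseteq N_O$, which gives
$$k\le\dim N-\rho.\tag{6}$$

Proposition 1 gives $k=\dim(L(\mu_0)\cap N)\ge\dim N-m$. With (6), this proves the first part.

Under the hypothesis of the second part, $L(\mu_0)\subseteq N$. Then $k=\dim L(\mu_0)\ge\dim N+n-m$, and (6) gives $m\ge n+\rho$.

For the third part, the lower bound follows by taking $\Gamma=(\Phi,G)$. For the upper bound, select $\rho$ scalar functions among the coordinates of the functions $g(q,\cdot)$ whose common kernel in $N$ is $N_{\Phi(\mathcal U)}$. If two distributions agree on their expectations and on $\Phi$, their difference lies in this kernel, so they agree on $G$. Eliciting these $n+\rho$ expectations is therefore exact. ∎

### A.4 The proof of Theorem 2

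Exactness and regularity pass to subfamilies. It suffices to give one hard family for each lower bound.

**Action values.** Split the states into $u_1,\dots,u_{n_1}$ and $w_1,\dots,w_{n_2}$, with $n_1+n_2=S$.

- Action $a$ at $u_i$ pays zero and leads to $w_j$ with probability $P_{(i,a),j}>0$.
- Every action at $w_j$ stays at $w_j$ and pays a Bernoulli reward with mean $q_j\in(0,1)$.

The law of $Z$ is an injective affine function of $(P,q)$, so these laws form a family. Let $\Phi$ record $q$. Then $N$ is the space of perturbations $e$ of $P$ with zero row sums, and $\dim N=An_1(n_2-1)$.

For every policy $\pi$,
$$Q^*(u_i,a)=Q^\pi(u_i,a)=\gamma H\,(Pq)_{(i,a)}.$$
The vector $G=Pq$ is a two-step statistic. Its $(i,a)$ coordinate is the expectation of the function equal to $q_j/\beta(u_i,a)$ on transitions from $(u_i,a)$ to $w_j$, and to zero elsewhere.

If $eq=0$ for all $q$ in an open set, then $e=0$. Thus $\rho=\dim N$. Since $n_1+(n_2-1)=S-1$, balancing the two factors and applying Theorem 1 gives $A\lfloor(S-1)^2/4\rfloor$.

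**The value of one state.** Now let $n_1+n_2=S-1$, and make all actions at each state identical, so that $P$ is an $n_1\times n_2$ matrix. The remaining state is $x_0$. It pays zero and leads to $u_i$ with probability $p_i>0$. Then
$$V^*(x_0)=V^\pi(x_0)=\gamma^2H\,p^{\mathsf T}Pq.$$

Let $\Phi$ record $q$ and the free coordinates of $p$. The scalar $G=p^{\mathsf T}Pq$ is the expectation of the function equal to $p_iq_j/\sum_a\beta(u_i,a)$ on transitions from $u_i$ to $w_j$, and to zero elsewhere. Again, $N$ consists of the perturbations of $P$ with zero row sums.

Suppose $p^{\mathsf T}eq=0$ on an open set of pairs $(p,q)$. Such a set contains a product of open sets, and a relatively open subset of the simplex spans $\mathbb R^{n_1}$. Hence $e=0$ and $\rho=n_1(n_2-1)$. Balancing the factors gives $\lfloor(S-2)^2/4\rfloor$.

**Upper bounds.** Since $\beta$ is known, every transition probability and mean reward is the expectation of a known function of $Z$. Eliciting $S-1$ probabilities and one mean reward per pair takes $S^2A$ parameters. For $V^\pi$, the averages of these quantities over $a\sim\pi(\cdot|x)$ suffice, and there are $S^2$ of them. In both cases the link solves the Bellman equations. ∎

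### A.5 The proofs of Theorem 3 and Corollary 1

**Theorem 3.** Each $\delta_j$ is convex in the parameters, so (4) is convex.

Suppose the risk is bounded above along the ray from zero in direction $(D_1,\dots,D_K)$, and set $D_0=0$. The exponential terms force
$$D_j(x,a)\ge\gamma\max_{a'}D_{j-1}(x',a')$$
on every transition of positive probability. By induction, $D_j\ge0$ for all $j$. The linear terms then force $D_j=0$. The risk thus has no nonzero direction of recession, so it attains its minimum.

At a minimizer, put $w_j(x,a)=\mathbb E[e^{\eta\delta_j}\mid x,a]$ and $W_j=\mathbb Ee^{\eta\delta_j}$. Subgradient optimality gives $w_K=1$. For $j<K$, it gives distributions $\pi_j(\cdot|x)$ such that
$$\beta(x,a)\bigl(w_j(x,a)-1\bigr)=\kappa\gamma\,\pi_j(a|x)\,\mathbb E\bigl[e^{\eta\delta_{j+1}}\mathbb I\{\text{the next state is }x\}\bigr].$$
Summing over $(x,a)$ yields $W_j=1+\kappa\gamma W_{j+1}$. Since $\kappa\le1/4$, we have $W_j\le2$, and therefore
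$$1\le w_j(x,a)\le1+2\kappa/\beta_{\min}.$$
By the definition of $w_j$,
$$Q_j(x,a)=\frac1\eta\log\mathbb E\Bigl[e^{\eta(r+\gamma\max_{a'}Q_{j-1}(x',a'))}\Bigm|x,a\Bigr]-\frac1\eta\log w_j(x,a).\tag{7}$$
The subtracted term lies in $[0,\varepsilon/(2H)]$.

Let $\mathcal T$ be the Bellman optimality operator. We show by induction that $\|Q_j-\mathcal T^j0\|_\infty\le\varepsilon/2$. This holds for $j=0$.

If it holds for $j-1$, then $r+\gamma\max_{a'}Q_{j-1}(x',a')$ lies in an interval of length at most $1+\gamma(H+1)\le2H$. By Jensen's inequality and Hoeffding's lemma, the first term of (7) exceeds $(\mathcal TQ_{j-1})(x,a)$ by an amount between zero and $\eta H^2/2=\varepsilon/(2H)$. Hence $\|Q_j-\mathcal TQ_{j-1}\|_\infty\le\varepsilon/(2H)$, and contraction gives
$$\|Q_j-\mathcal T^j0\|_\infty\le\frac{\varepsilon}{2H}+\frac{\gamma\varepsilon}{2}=\frac\varepsilon2.$$
Finally, $\|\mathcal T^K0-Q^*\|_\infty\le\gamma^KH\le\varepsilon/2$. ∎

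**Corollary 1.** Suppose the inequality holds for losses $\ell_j$ and links $\psi_j$ with $\varepsilon_j\to0$. Subtracting $\ell_j(0,z)$ does not change excess risks. There are finitely many outcomes, so by Arzelà–Ascoli a subsequence converges locally uniformly to a convex loss $\ell$.

The risk of $\ell$ attains its minimum on $\Theta$. If $\theta$ is a minimizer for some MDP, its excess risk under $\ell_j$ tends to zero along the subsequence. Thus $\psi_j(\theta)$ tends to $V^*(x_0)$ for that MDP. These limits define a link that makes $\ell$ exact, contradicting Theorem 2. ∎

### A.6 The proof of Theorem 4

**Central moments and kurtosis.** Eliciting raw moments gives the upper bounds. For the lower bounds, let $\mathcal U$ consist of the fully supported distributions on $j+1$ fixed real points. Let $\Phi$ be the mean and $g(q,z)=(z-q)^j$.

As $q$ ranges over an interval, these functions span all polynomials of degree at most $j$, and hence all functions on the support. So $N_O=\{0\}$ and $\rho=\dim N=j-1$.

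Write $c_j$ for the $j$-th central moment and $m_i$ for the raw moments. Then
$$c_j=(1-j)(-m_1)^j+\sum_{i=2}^j\binom ji m_i(-m_1)^{j-i}.$$
Along a segment on which the mean has slope $h$, this is a polynomial whose coefficient of degree $j$ is $(1-j)(-h)^j$. Constancy of $c_j$ therefore forces $h=0$. The second part of Theorem 1 gives $\operatorname{elic}(c_j)\ge j$.

For kurtosis, take $j=4$. Suppose $c_4=\Gamma c_2^2$ along a segment, with constant $\Gamma>0$. Comparing coefficients of degree four gives $-3h^4=\Gamma h^4$, so $h=0$. Both $c_2$ and $c_4$ are then affine. The identity forces $c_2$, and hence $c_4$, to be constant. The second part of Theorem 1 applies with $G=c_4$.

**Mean absolute deviation and semivariance.** Let $\mathcal U$ consist of the strictly positive polynomial densities of degree at most $D$ on $[0,1]$, and let $\Phi$ be the mean. Then $\dim N=D-1$. For a polynomial $e$ and $q\in(0,1)$,
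$$\frac{d^2}{dq^2}\int_0^1|z-q|\,e(z)\,dz=2e(q),\qquad \frac{d^3}{dq^3}\int_0^1(q-z)_+^2\,e(z)\,dz=2e(q).$$
If either integral vanishes on an interval of $q$, then $e=0$. Thus $\rho=D-1$ for both statistics. Since $D$ is arbitrary, no finite dimension suffices.

**Marginal expected shortfall and CoVaR.** Let $\mathcal U$ consist of the densities
$$1+s(2x-1)+e(x)(2w-1)\qquad\text{on }[0,1]^2,$$
where $|s|<1/2$ and $e$ is a polynomial of degree less than $D$ with $\|e\|_\infty<1/2$. Let $\Phi\mu=\mathbb E_\mu X=1/2+s/6$. Then $N$ is the $D$-dimensional space of perturbations of $e$.

The distribution function of $X$ is $x+s(x^2-x)$, so its $\alpha$-quantile $v(s)$ is continuous and strictly increasing in $s$. Consider the two-step statistic
$$G=\mathbb E\bigl[(2W-1)\mathbb I\{X\ge v(s)\}\bigr]=\frac13\int_{v(s)}^1e(x)\,dx.$$
Given $X\ge v(s)$, the variable $W$ has density $1+c(2w-1)$, where $c=3G/(1-\alpha)$. Its mean and its interior quantiles are strictly increasing in $c$. Each of the two targets therefore determines $G$.

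If $\int_v^1e(x)\,dx=0$ for all $v$ in an interval, differentiation gives $e=0$. Hence $\rho=D$. Theorem 1 gives a lower bound of $D$ for every $D$. ∎
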